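# The Momentum SVD Basis Takes the Logarithm of the Condition Number: A Conditioning Perspective on Matrix Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix optimizers such as Muon apply a diagonal update in the singular-vector basis of the momentum. Experiments show that Gauss–Newton curvature is unusually diagonal in this basis, but existing proofs assume low rank or an already aligned trajectory, and they do not control conditioning. We prove that the noise of one minibatch produces the alignment. For any Kronecker-factored curvature and any history with bounded signal-to-noise ratio, diagonal scaling in the momentum SVD basis reduces Kaporin's condition number $\mathcal K$, the arithmetic mean of the eigenvalues over their geometric mean, to $O((1+\log\mathcal K)^2)$. The bound holds at every width, and it improves to a constant for power-law spectra. No rule that computes a product basis from one gradient can lower the exponent 2. We also prove that Muon's scaling tracks the square root of the diagonal curvature, that the ordinary condition number becomes polylogarithmic on all but a small fraction of the spectrum, and that a polylogarithmic bound persists for non-Kronecker curvature.

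## 1 Introduction

Muon (Jordan et al., 2024) and SOAP (Vyas et al., 2025) can be written as

$$w^+=w-\eta\,QDQ^\top g, \tag{1}$$

where $g$ is the gradient or momentum, $Q$ is a basis chosen by the optimizer, and $D$ is diagonal. For Muon, $Q$ consists of the singular vectors of the momentum matrix.

Anonymous (2026) measured Gauss–Newton (GN) curvature in this basis during language model training and reported three findings. The curvature is more diagonal than in the ambient basis, Muon's scaling follows the square root of its diagonal, and more diagonal curvature accompanies faster training. Their theory covers low-rank curvature compared with a random basis, histories assumed to be nearly aligned with the curvature, and the population limit of SOAP. They leave open whether an actual trajectory is aligned.

A second gap concerns what is measured. Their diagonal Frobenius ratio is dominated by the largest eigenvalues, so it can be close to one while no diagonal preconditioner helps. The underlying question is how much ill-conditioning survives diagonal scaling in the momentum SVD basis. A good answer is not obvious, since one $n\times n$ matrix has fewer entries than a Kronecker-factored curvature has parameters. Our answer is the following.

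> If the momentum contains Gaussian noise shaped by the curvature, and the signal-to-noise ratio is bounded, then its SVD basis reduces Kaporin's condition number to at most its squared logarithm, up to a constant.

We establish four results.

1. **A logarithmic law with the optimal exponent.** The law needs no alignment, eigengap, rank or width assumption (Theorem 1). Its exponent is optimal among all product bases computed from one gradient, including non-orthogonal ones (Theorem 2).
2. **Singular values measure diagonal curvature.** They equal its square root up to a common scale and a typical factor that is logarithmic in the condition number (Theorem 3).
3. **The basis yields descent.** An explicit diagonal preconditioner recovers an inverse-polylogarithmic fraction of the GN decrease in one step. On average over curvature modes, it recovers almost all of it in polylogarithmically many steps (Theorem 4).
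4. **Exact Kronecker structure is unnecessary.** For general curvature, only the average excess over a Kronecker lower bound enters (Theorem 5).

## 2 Related Work

**Basis choice in optimization.** Liu et al. (2025) compare diagonal scalings in the ambient basis and in the exact GN eigenbasis. Morwani et al. (2025) relate averaged gradient Gram matrices to Kronecker factors. Shumaylov et al. (2026) and Zhang et al. (2026) derive explicit formulas for spectral updates by assuming that singular vectors diagonalize the curvature. We prove an approximate form of this alignment for the basis of a single momentum matrix.

**Perspectives on Muon's preconditioning.** Ma et al. (2026) analyze structured problems on which Muon's dynamics decouple. Chen et al. (2026) show that noise structure governs its mean response. Closest in setting, Paquette et al. (2026) derive the mean drift of Muon under two-sided anisotropic data in a proportional limit, and find square-root preconditioning. These works describe the update. We bound the conditioning of the curvature in the realized basis, at finite width and uniformly over the factors. We know of no earlier bound of this kind.

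**Covariance estimation and smoothed analysis.** Franks et al. (2021) estimate Kronecker covariances from several samples without dependence on conditioning. With one square sample, the maximum likelihood estimate is not unique (Drton et al., 2021). Randomized factorizations (Demmel et al., 2007; Halko et al., 2011) reveal the spectrum of one matrix from an isotropic sketch, whereas here each factor is seen through a sketch distorted by the other. Our main lemma adapts the row-conditioning and random-test-vector argument of Sankar et al. (2006); see also Aizenman et al. (2017). Our lower bound draws on the triangular invariance used in minimax covariance estimation (James & Stein, 1961).

## 3 A Conditioning Perspective on Optimizer-Induced Bases

### 3.1 Preliminaries

**Notation.** A parameter block has shape $m\times n$ with $m\le n$, after transposing if necessary, and $d=mn$. Its GN matrix is $H\succ0$. We write $\kappa$ for the ordinary condition number, $s_j(\cdot)$ for the $j$-th largest singular value, $\|\cdot\|$ for the Euclidean or operator norm, and $\mathrm{GM}$ for the geometric mean. The letter $C$ denotes an absolute constant that may change between occurrences.

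**The momentum SVD basis.** Let $M=U\Sigma V^\top$ be the thin SVD of the momentum, with $\sigma_1\ge\dots\ge\sigma_m$. Put $Q=V\otimes U$ and $H^Q=Q^\top HQ$. For square blocks, $Q$ is an orthogonal basis of $\mathbb R^d$. For rectangular blocks, it spans the $m^2$ directions $u_iv_j^\top$ that the SVD determines, which contain Muon's update.

### 3.2 Momentum along a stochastic trajectory

**Assumption 1.** For positive definite $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{m\times m}$ and some $\tau>0$,

$$M=\bar M+\tau B^{1/2}ZA^{1/2}.$$

Here $Z$ has independent standard Gaussian entries, and $\bar M$ is any square-integrable random matrix independent of $Z$.

Until Section 4.4, the curvature is $H=A\otimes B$, as in Martens & Grosse (2015). The matrix $\bar M$ enters our bounds only through

$$\nu:=\frac nm(1+s),\qquad s:=\frac{\mathbb E\|B^{-1/2}\bar MA^{-1/2}\|_F^2}{\tau^2d}.$$

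Thus $\nu\ge1$ combines the aspect ratio with the signal-to-noise ratio $s$.

Assumption 1 holds at every step of any optimizer whose minibatch noise is $N(0,\tau^2H)$ given the past, as in the noisy quadratic model of Zhang et al. (2019). Indeed, condition on the past and let $\bar M$ collect the previous momentum and the current mean gradient. The loss may be nonconvex and $H$ may change between steps.

To gauge $s$, suppose that $H$ is constant, the momentum starts at zero with coefficient $\beta$, and the mean gradients satisfy $g^\top H^{-1}g\le\gamma$. Summing the noise and the signal separately gives

$$1+s\le \frac2{1-\beta^2}+\frac{2\gamma}{(1-\beta)^2\tau^2d}.$$

The proof of Proposition 1 in Anonymous (2026) supplies such a $\gamma$ for cross-entropy in terms of the sample losses alone.

### 3.3 Conditioning after diagonal scaling

**Definition 1 (Kaporin number).** For a positive definite $p\times p$ matrix $S$, let

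$$\mathcal K(S):=\frac{\operatorname{tr}(S)/p}{\det(S)^{1/p}},\qquad \mathcal K_{\rm diag}(S):=\min_{D\succ0\text{ diagonal}}\mathcal K(D^{1/2}SD^{1/2})=\left(\frac{\det\operatorname{Diag}(S)}{\det S}\right)^{1/p}.$$

The number $\mathcal K$ is due to Kaporin (1994), and the last equality follows from the AM–GM inequality. We have $\mathcal K_{\rm diag}(S)\ge1$, with equality exactly when $S$ is diagonal. Moreover, $\frac p2\log\mathcal K_{\rm diag}(S)$ is the Kullback–Leibler divergence from $N(0,S)$ to the nearest diagonal Gaussian. This is the divergence that Lin et al. (2026) use to study Shampoo and SOAP.

**Definition 2 (Logarithmic spread).** If $B$ has eigenvalues $b_1\ge\dots\ge b_m$, let

$$\Lambda:=1+\frac1m\sum_{i=1}^m\left|\log\frac{b_i}{\mathrm{GM}(b)}\right|.$$

The positive and negative logarithms have equal total size, so Jensen's inequality gives $\Lambda\le1+2\log(1+\mathcal K(B))$. Also $\Lambda\le1+\log\kappa(B)$. For a power law $b_i=i^{-\alpha}$, we have $\Lambda\le1+2\alpha$ at every width.

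**Example 1.** Let $m=n$, and let $A=B$ have eigenvalues $i^{-2}$ and the columns of a Hadamard matrix as eigenvectors. Then $H$ has constant diagonal, so in the ambient basis $\mathcal K_{\rm diag}(H)=\mathcal K(H)=\Theta(d)$. Here $\Lambda\le5$.

## 4 Theoretical Results

### 4.1 A logarithmic law for the momentum SVD basis

**Theorem 1 (Logarithmic law).** Under Assumption 1, with $H=A\otimes B$,

$$\mathbb E\log\mathcal K_{\rm diag}(H^Q)\le\log\Big(C\nu\,\min\{\Lambda+\log\nu,\ m\}^2\Big).$$

For each $\delta\in(0,1)$, we also have $\mathcal K_{\rm diag}(H^Q)\le C_\delta\,\nu\min\{\Lambda+\log\nu,m\}^2$ with probability at least $1-\delta$, where $C_\delta$ depends only on $\delta$.

Since $\mathcal K(B)\le\mathcal K(H)$, the bound is $O((1+\log\mathcal K(H))^2)$ for bounded $\nu$. For fixed $\nu$ it does not depend on $A$ at all, and for square blocks one may use whichever factor has the smaller spread. In Example 1, the change of basis lowers $\mathcal K_{\rm diag}$ from order $d$ to a constant.

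Some dependence on $\nu$ is necessary. If a square $\bar M$ tends to infinity along a diagonal matrix with distinct positive entries, the SVD basis tends to the ambient basis.

We next ask whether a different use of the gradient could do better.

**Theorem 2 (Optimality).** Let $m=n\ge2$, $\bar M=0$ and $\tau=1$, and let $r$ divide $n$. Consider any measurable rule that maps $M$ to invertible matrices $\widehat U,\widehat V$. There is $H=A\otimes B$ with $\kappa(H)\le n^{Cr}$ such that

$$\mathbb E\log\mathcal K_{\rm diag}\big(H^{\widehat V\otimes\widehat U}\big)\ge2\log r-C.$$

On the class $\kappa(H)\le\kappa_0:=n^{Cr}$, every rule therefore leaves a Kaporin number of order $(\log\kappa_0/\log n)^2$ in the worst case. Taking $r=n$ shows that the exponent 2 cannot be lowered in any width-independent bound. It also shows that the bound $Cm^2$ in Theorem 1 is minimax optimal over all Kronecker curvatures, up to a constant.

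**Observation 1:** Minibatch noise aligns the momentum SVD basis with the curvature, whatever the direction of the signal.

### 4.2 Singular values correspond to diagonal curvature

Muon divides the coordinate along $u_iv_i^\top$ by $\sigma_i$. The curvature along this coordinate is $h_i=(u_i^\top Bu_i)(v_i^\top Av_i)$.

**Theorem 3 (Muon's scaling).** In the setting of Theorem 1,

$$\mathbb E\,\frac1m\sum_{i=1}^m\left|\log\frac{\sigma_i}{\tau\sqrt{m\,h_i}}\right|\le\log\big(C\nu(\Lambda+\log\nu)\big).$$

This is a bound on relative error, so small singular values count as much as large ones.

**Observation 2:** Muon's square-root scaling and its favorable basis follow from the same noise assumption.

### 4.3 The basis favors diagonal preconditioning

Consider the GN model $q(z)=g^\top z+\frac12z^\top Hz$. Following Anonymous (2026), let $\Delta_{\rm GN}$ be its largest decrease, and let $\Delta_{Q,D}$ be its largest decrease along $-QDQ^\top g$.

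**Theorem 4 (Spectrum and descent).** In the setting of Theorem 1, let $\delta\in(0,1)$ and $m\ge C\Lambda/\delta^2$, and put $L=C\nu^3\Lambda^8\delta^{-20}$. There is a set $J\subset\{1,\dots,m\}$, depending only on $\delta$ and the spectrum of $B$, with the following property. Let $D$ have entry $b_j/(b_i\sigma_j^2)$ on the coordinate $u_iv_j^\top$ when $i,j\in J$, and zero otherwise. Then, with probability at least $1-\delta$:

(1) All but $\delta m^2$ eigenvalues of $D^{1/2}H^QD^{1/2}$ lie within a factor $L^2$ of its largest eigenvalue $\lambda$.

(2) For $g=\operatorname{vec}(M)$, we have $\Delta_{Q,D}\ge\Delta_{\rm GN}/L$.

(3) Let $g$ be independent of $M$, with $\mathbb E gg^\top$ proportional to $H$. Then $T$ steps of $z\leftarrow z-\lambda^{-1}QDQ^\top\nabla q(z)$ from zero achieve, in expectation over $g$, at least a fraction $1-\delta-e^{-2T/L^2}$ of the expected optimal decrease on the span of $Q$.

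The exponents in $L$ are not optimized. The condition in (3) says that the available decrease is spread evenly over the curvature modes.

For Example 1 with bounded $\nu$, a number of steps independent of the width recovers 99% of the GN decrease. In the ambient basis, every fixed diagonal preconditioner with a constant stable step size needs $\Omega(d)$ steps (Appendix B.4).

**Observation 3:** On most curvature modes, the basis reduces the cost of ill-conditioning from polynomial to polylogarithmic.

### 4.4 Extension: general curvature

**Theorem 5 (Non-Kronecker curvature).** Under Assumption 1, let $H\succeq A\otimes B$ be any fixed matrix, and put $\chi=\operatorname{tr}((A\otimes B)^{-1}H)/d$. Then

$$\mathbb E\log\mathcal K_{\rm diag}(H^Q)\le\log\Big(C\,\frac nm\,\chi\,\nu^2\big(1+\log(\chi\nu\kappa(B))\big)^6\Big).$$

Every positive definite $H$ has a Kronecker lower bound. Noise with law $N(0,\tau^2H)$ satisfies Assumption 1 for each such bound: the independent component with covariance $\tau^2(H-A\otimes B)$ joins $\bar M$ and adds $\chi-1$ to $s$. One may therefore choose the best lower bound, which the optimizer never needs to know.

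Since $\chi$ is an average, it can stay bounded even when $H$ exceeds $A\otimes B$ by a factor of order $d$ in a bounded number of directions.

## 5 Conclusion

We have shown that the SVD of one noisy momentum matrix reduces the Kaporin number of Kronecker curvature to its squared logarithm, and that this exponent is optimal. The results require a Gaussian noise component and weaken as the signal-to-noise ratio grows. They concern the local GN model and allow a small fraction of slow modes, so they do not give a global convergence rate for Muon. Non-Gaussian noise and the sharp exponents in Theorems 4 and 5 remain open.

## A More Preliminaries

### A.1 Whitened singular vectors

By rescaling, assume $\tau=1$ and $\det B=1$. Almost surely $\sigma_m>0$. Put

$$X=B^{-1/2}MA^{-1/2},\qquad \hat\nu=\|X\|_F^2/m^2,\qquad x_i=B^{1/2}u_i,\qquad y_i=A^{1/2}v_i/\sigma_i.$$

Then $\mathbb E\hat\nu=\nu$ and $s_k(X)^2\le\hat\nu m^2/k$. For an index set $J$, let $\Phi_J$ and $\Psi_J$ have columns $x_i$ and $y_i$, $i\in J$. We omit $J$ when it contains all indices. The SVD gives

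$$\Phi_J^\top X\Psi_J=I_{|J|}. \tag{2}$$

We use three standard singular value inequalities (Horn & Johnson, 1991, Chapter 3):

$$s_{i+j-1}(EF)\le s_i(E)s_j(F), \tag{3}$$

$$\prod_{j\le i}s_j(EF)\le\prod_{j\le i}s_j(E)s_j(F), \tag{4}$$

$$b_{j+m-|J|}\le s_j(\Phi_J)^2\le b_j. \tag{5}$$

The last is Cauchy interlacing for $U^\top BU$. We also use Hadamard's inequality $\det S\le\prod_iS_{ii}$ for $S\succeq0$. By (2), (4) and AM–GM,

$$\big(\det(\Phi^\top\Phi)\det(\Psi^\top\Psi)\big)^{1/m}\ge\frac1{m\hat\nu}. \tag{6}$$

### A.2 Gaussian estimates

Let $\zeta$ be Gaussian with identity covariance and arbitrary mean. A noncentral $\chi^2$ variable is stochastically larger than the central one. For nonzero $T\succeq0$, convexity of $x^{-1/4}$ in an eigenbasis of $T$ therefore gives

$$\mathbb E\Big(\frac{\operatorname{tr}T}{\zeta^\top T\zeta}\Big)^{1/4}\le\mathbb E|N(0,1)|^{-1/2}<2.$$

Writing $\log^+=\max(\log,0)$, we obtain

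$$\mathbb E\log^+\frac{\operatorname{tr}T}{\zeta^\top T\zeta}\le8. \tag{7}$$

Likewise, for an orthogonal projection $\Pi$ of rank $k$ and an integer $1\le p\le k/4$,

$$\mathbb E\|\Pi\zeta\|^{-2p}\le\prod_{j=1}^p(k-2j)^{-1}\le(2/k)^p. \tag{8}$$

### A.3 A product bound at every singular value

The next lemma is the only place where the upper bounds use Gaussian noise. Its constants do not depend on $A$, $B$ or $\bar M$. Part (1) bounds a head sum times a tail sum, in the form of Muckenhoupt's (1972) condition.

**Lemma 1.**

(1) Fix $\Theta\succ0$ of size $n\times n$ and let $w=\operatorname{tr}\Theta$. If $\Theta=I$, one may instead take $w=m$. For every $i\le m$,

$$\mathbb E\log^+\frac{\|\Theta^{1/2}\Psi_{\le i}\|_F^2\,\|\Phi_{\ge i}\|_F^2}{w}\le C.$$

(2) For $1\le i<m$ and $4\le k\le m$,

$$\mathbb E\big[\|\Phi_{>i}\|^2s_k(\Psi_{\le i})^2\big]\le\frac{Cm}{k^2},\qquad \mathbb E\big[\|\Psi_{\le i}\|^2s_k(\Phi_{>i})^2\big]\le\frac{Cn}{k^2}.$$

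*Proof.* For $t>0$ define

$$R_t=B^{1/2}(MM^\top+tI)^{-1}B^{1/2},\qquad R'_t=A^{1/2}(M^\top M+tI)^{-1}A^{1/2}.$$

Expanding in singular vectors gives

$$tR_t\succeq\tfrac12\sum_{\sigma_j^2\le t}x_jx_j^\top,\qquad R'_t\succeq\tfrac12\sum_{\sigma_j^2\ge t}y_jy_j^\top. \tag{9}$$

**Step 1: Isolate one row.** Fix a unit vector $\theta\in\mathbb R^m$. Let $\mathcal F$ be generated by $\bar M$ and $(I-\theta\theta^\top)Z$. Put

$$a=\|B^{1/2}\theta\|,\qquad e=B^{1/2}\theta/a,\qquad M_-=(I-ee^\top)M.$$

The matrix $M-ae(\theta^\top Z)A^{1/2}$ is $\mathcal F$-measurable. Hence $M_-$ is $\mathcal F$-measurable, and $M^\top e=aA^{1/2}\zeta$, where $\zeta$ is Gaussian with identity covariance given $\mathcal F$.

Set $T_t=tA^{1/2}(M_-^\top M_-+tI)^{-1}A^{1/2}$. The Schur complement formula gives

$$e^\top(MM^\top+tI)^{-1}e=(t+a^2\zeta^\top T_t\zeta)^{-1}.$$

Also, $M^\top M-M_-^\top M_-$ is positive semidefinite of rank one. Thus, for all $t>0$ simultaneously,

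$$\theta^\top R_t\theta\le\frac1{\zeta^\top T_t\zeta},\qquad T_t\succeq tR'_t. \tag{10}$$

The decreasingly ordered eigenvalues $\mu_j$ of $M_-^\top M_-$ satisfy $\sigma_{j+1}^2\le\mu_j\le\sigma_j^2$, where $\sigma_j=0$ for $j>m$. Let $f_j$ be corresponding $\mathcal F$-measurable orthonormal eigenvectors.

This step applies equally to $M^\top$, which exchanges $R_t$ and $R'_t$.

**Step 2: Prove (1).** Take $t=\sigma_i^2$. This value depends on $\zeta$, but interlacing gives $\mu_j\ge t$ for $j<i$ and $\mu_j\le t$ for $j\ge i$. Therefore

$$\tfrac12(tS_1+S_2)\preceq T_t\preceq tS_1+S_2,$$

where

$$S_1=\sum_{j<i}\mu_j^{-1}A^{1/2}f_jf_j^\top A^{1/2},\qquad S_2=\sum_{j\ge i}A^{1/2}f_jf_j^\top A^{1/2}$$

are $\mathcal F$-measurable. By (10),

$$(\theta^\top R_t\theta)\,t\operatorname{tr}R'_t\le\frac{\operatorname{tr}T_t}{\zeta^\top T_t\zeta}\le2\max_{l:\,S_l\ne0}\frac{\operatorname{tr}S_l}{\zeta^\top S_l\zeta}.$$

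By (7), the left side has $\mathbb E\log^+$ at most $C$, uniformly in $\theta$.

Now fix an $m\times m$ matrix $\Theta_0\succ0$. Draw an independent $z\sim N(0,\Theta_0)$ and put $\theta=z/\|z\|$. Then

$$\frac{t\operatorname{tr}(\Theta_0R_t)\operatorname{tr}R'_t}{\operatorname{tr}\Theta_0}=\frac{\operatorname{tr}(\Theta_0R_t)}{z^\top R_tz}\cdot\frac{\|z\|^2}{\operatorname{tr}\Theta_0}\cdot(\theta^\top R_t\theta)\,t\operatorname{tr}R'_t.$$

Each factor has bounded $\mathbb E\log^+$. For the first, condition on $M$ and use (7). The second has mean one. For the third, condition on $z$.

Taking $\Theta_0=I_m$ and using (9) proves (1) with $w=m$. The same argument for $M^\top$, with weight $\Theta$, proves it with $w=\operatorname{tr}\Theta$.

**Step 3: Prove (2).** Take instead $t=\mu_i\in[\sigma_{i+1}^2,\sigma_i^2]$, which is positive and $\mathcal F$-measurable. Let $\Pi$ project onto the top $k$ eigenvectors of $T_t$. By (9) and (10),

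$$\|\Phi_{>i}^\top\theta\|^2\le\frac{2t}{s_k(T_t)\|\Pi\zeta\|^2},\qquad s_k(T_t)\ge\frac t2s_k(\Psi_{\le i})^2.$$

With $p=\lfloor k/4\rfloor\ge k/8$, (8) gives, for every unit $\theta$,

$$\mathbb E\big[\|\Phi_{>i}^\top\theta\|^2s_k(\Psi_{\le i})^2\big]^p\le(8/k)^p.$$

Let $z\sim N(0,I_m)$ be independent of $M$. Projecting onto a top singular vector gives

$$\mathbb E_z\|\Phi_{>i}^\top z\|^{2p}\ge(2p-1)!!\,\|\Phi_{>i}\|^{2p}\ge(p/3)^p\|\Phi_{>i}\|^{2p}.$$

Since $\mathbb E\|z\|^{2p}\le(2m)^p$, we conclude that

$$\mathbb E\big[\|\Phi_{>i}\|^2s_k(\Psi_{\le i})^2\big]^p\le\Big(\frac{48m}{kp}\Big)^p.$$

Jensen's inequality gives the first bound. For the second, apply Step 1 to $M^\top$. Then (9) and (10) give $\|\Psi_{\le i}^\top\theta\|^2s_k(\Phi_{>i})^2\le4/\|\Pi\zeta\|^2$, and the same argument applies with $z\in\mathbb R^n$. □

### A.4 From partial sums to geometric means

Put $\pi_i=i(m+1-i)/m^2$.

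**Lemma 2.** Let $c_1,\dots,c_m>0$, and let $P_i$ be either the head sums $\sum_{j\le i}c_j$ or the tail sums $\sum_{j\ge i}c_j$. For any $\lambda>0$,

$$\mathrm{GM}(c_i/P_i)\le\frac Cm\Big(1+\frac1m\sum_i\pi_i|\log(P_i/\lambda)|\Big).$$

*Proof.* By the symmetry of $\pi$, it suffices to treat head sums. Put $\ell_i=\log(P_i/\lambda)$. For $i\ge2$, we have $c_i/P_i\le\ell_i-\ell_{i-1}$. Summation by parts, with $\pi_{m+1}=0$, gives

$$\sum_i\pi_i^2\frac{c_i}{P_i}\le\pi_1^2-\pi_2^2\ell_1+\sum_{i=2}^m(\pi_i^2-\pi_{i+1}^2)\ell_i\le1+\frac4m\sum_i\pi_i|\ell_i|.$$

The second inequality uses $\pi_1=1/m$ and $|\pi_{i+1}-\pi_i|\le1/m\le\pi_i$. Apply AM–GM to the left side, and note that $\mathrm{GM}(\pi)=(m!)^{2/m}/m^2\ge1/9$. □

**Proposition 1.** Let $\Theta\succeq I$ be fixed, and let $w$ be as in Lemma 1. There is a random variable $\omega\ge0$ with $\mathbb E\omega\le C$ such that

$$\mathrm{GM}\big(\|x_i\|^2\,y_i^\top\Theta y_i\big)\le\frac{Cw\exp(\omega)}{m^2}\,\min\Big\{\Lambda+\log^+\hat\nu+\log\frac wm+\omega,\ m\Big\}^2.$$

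*Proof.* Put

$$P_i=\sum_{j\le i}y_j^\top\Theta y_j,\qquad F_i=\sum_{j\ge i}\|x_j\|^2,\qquad \omega_i=\log^+\frac{P_iF_i}w.$$

Let $\omega$ be the average of the $\omega_i$. Lemma 1 gives $\mathbb E\omega\le C$.

**Step 1: Bound both sums from below.** Write $i'=m+1-i$. By (5), AM–GM and $\sum_j|\log b_j|=m(\Lambda-1)$,

$$F_i\ge\sum_{j\ge i}b_j\ge i'\exp\big(-m(\Lambda-1)/i'\big).$$

By (2), (4) and (5), we have $\prod_{j\le i}b_j\,s_j(X)^2s_j(\Psi_{\le i})^2\ge1$. Applying AM–GM to the squared singular values of $X$ and of $\Psi_{\le i}$ gives

$$P_i\ge\|\Psi_{\le i}\|_F^2\ge\frac{i^2}{m^2\hat\nu}\exp\big(-m(\Lambda-1)/i\big).$$

Since $\pi_i\le\min(i,i')/m$, it follows that

$$\pi_i\log(F_i/m)\ge-\Lambda,\qquad \pi_i\log P_i\ge-2\Lambda-\log^+\hat\nu.$$

**Step 2: Bound both sums from above.** By definition, $\log P_i+\log(F_i/m)\le\omega_i+\log(w/m)$. A lower bound on either sum is therefore an upper bound on the other. Hence both $\pi_i|\log P_i|$ and $\pi_i|\log(F_i/m)|$ are at most

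$$2\Lambda+\log^+\hat\nu+\log(w/m)+\omega_i.$$

**Step 3: Combine the bounds.** Factor

$$\|x_i\|^2\,y_i^\top\Theta y_i=\frac{\|x_i\|^2}{F_i}\cdot\frac{y_i^\top\Theta y_i}{P_i}\cdot P_iF_i$$

and take geometric means. The last factor contributes at most $w\exp(\omega)$. Each of the first two is at most one, and its geometric mean is also bounded by Lemma 2 and Step 2. □

### A.5 Block estimates

Let $4\le k\le m$, and split the indices into blocks $J_l=\{(l-1)k+1,\dots,\min(lk,m)\}$.

**Lemma 3.** There are random variables $\xi_l,\xi'_l\ge0$ with $\mathbb E\xi_l\le Cm/k^2$ and $\mathbb E\xi'_l\le Cn/k^2$ such that

$$\|\Phi_{J_l}\|^2\le\xi_l\,\frac{\hat\nu m^2}{k}\,b_{(l-3)k}\quad\text{if }l\ge4,\qquad \|\Psi_{J_l}\|^2\le\frac{\xi'_l}{b_{(l+1)k}}\quad\text{if }(l+1)k\le m.$$

*Proof.* For the first bound, take $i=(l-1)k$. By (2), (3) and (5),

$$1\le b_{i-2k+2}\,s_k(X)^2\,s_k(\Psi_{\le i})^2.$$

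Use $\|\Phi_{J_l}\|\le\|\Phi_{>i}\|$, and set $\xi_l=\|\Phi_{>i}\|^2s_k(\Psi_{\le i})^2$.

For the second, take $i=lk$. By (5), $s_k(\Phi_{>i})^2\ge b_{i+k}$. Use $\|\Psi_{J_l}\|\le\|\Psi_{\le i}\|$, and set $\xi'_l=\|\Psi_{\le i}\|^2s_k(\Phi_{>i})^2$. Lemma 1(2) bounds both expectations. □

## B Proofs of Main-Text Results

### B.1 Proof of Theorem 1

Up to diagonal scaling, $H^Q$ equals $\Psi^\top\Psi\otimes\Phi^\top\Phi$. By (6),

$$\mathcal K_{\rm diag}(H^Q)\le m\hat\nu\,\mathrm{GM}(\|x_i\|^2\|y_i\|^2).$$

Proposition 1, with $\Theta=I$ and $w=m$, gives

$$\mathcal K_{\rm diag}(H^Q)\le C\hat\nu\exp(\omega)\min\{\Lambda+\log^+\hat\nu+\omega,\ m\}^2.$$

Take logarithms and apply Jensen's inequality, using $\mathbb E\log^+\hat\nu\le\log(1+\nu)$ and $\Lambda\ge1$. This proves the first claim. Markov's inequality for $\hat\nu$ and $\omega$ proves the second. □

### B.2 Proof of Theorem 2

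We construct a random curvature with scaling factors that $M$ almost completely hides. Split the indices into $r$ blocks of size $k=n/r$. Call a matrix *unitriangular* if it is block lower triangular with identity diagonal blocks.

**Step 1: Factor the noise.** Almost surely $Z=N\Delta N'^\top$, with $N,N'$ unitriangular and $\Delta$ block diagonal. The $l$-th block column of $F=N^{-\top}$ is

$$F_l=\begin{pmatrix}-Z_{<l,<l}^{-\top}Z_{l,<l}^\top\\ I_k\\ 0\end{pmatrix}.$$

By Cramer's rule, each entry of its top part is a ratio of two determinants that differ in one Gaussian row. Each such entry is therefore standard Cauchy. The same holds for $N'$.

The columns of $F_l$ span the orthogonal complement of $(l-1)k$ Gaussian vectors in $\mathbb R^{lk}$, which is a uniformly random subspace. With $G_l=F_l^\top F_l$, the $l$-th diagonal block of the projection onto this subspace is $G_l^{-1}$. Hence $\mathbb E\operatorname{tr}G_l^{-1}=k/l$, and AM–GM gives

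$$\tfrac1k\log\det G_l\ge\log l-\rho_l,\qquad \rho_l:=\log^+\big(\tfrac lk\operatorname{tr}G_l^{-1}\big),\qquad \mathbb E\rho_l\le1. \tag{11}$$

**Step 2: Choose the prior.** Let $L,L'$ be unitriangular with independent standard Gaussian free entries. Let $\gamma_l,\gamma'_l$ be further independent standard Gaussians. Put

$$E=\operatorname{diag}\big((\gamma_l/\gamma'_l)I_k\big),\qquad \Gamma=\operatorname{diag}(n^{-12l}I_k),$$

$$B=L\Gamma^2E^2L^\top,\qquad A=L'\Gamma^2E^{-2}L'^\top.$$

Given these variables, $M=L\Gamma EZE^{-1}\Gamma L'^\top$ has the law in Assumption 1. Define

$$\hat L=L(\Gamma E)N(\Gamma E)^{-1},\qquad \hat L'=L'(\Gamma E^{-1})N'(\Gamma E^{-1})^{-1}.$$

Since $E$ commutes with $\Delta$,

$$M=\hat L\,\Gamma\Delta\Gamma\,\hat L'^\top,\qquad \widehat U^\top B\widehat U=(FEW)^\top(FEW),\qquad W:=\Gamma\hat L^\top\widehat U. \tag{12}$$

**Step 3: Show that $E$ is hidden.** Let $\mathbb P$ be the law of $(Z,\gamma,\gamma',\hat L,\hat L')$. Let $\mathbb P_0$ be the law of $(Z,\gamma,\gamma',L,L')$, under which the five components are independent.

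With probability at least $1-C/n$, all entries of $N^{-1},N'^{-1},E,E^{-1}$ are at most $n^3$ in absolute value. Fix such $Z,\gamma,\gamma'$. Then $\hat L=LT^{-1}$, where $T=(\Gamma E)N^{-1}(\Gamma E)^{-1}$ is unitriangular with off-diagonal entries at most $n^{-3}$ in absolute value.

Right multiplication by $T$ preserves volume on unitriangular matrices, and $\mathbb EL^\top L$ is diagonal with entries at most $n$. Thus

$$\mathrm{KL}(LT\,\|\,L)=\tfrac12\mathbb E\big(\|LT\|_F^2-\|L\|_F^2\big)\le\tfrac n2\|T-I\|_F^2\le n^{-3}.$$

The total variation distance between $LT^{-1}$ and $L$ equals that between $L$ and $LT$. The same reasoning applies to $L'$. By Pinsker's inequality, $\mathbb P$ and $\mathbb P_0$ are within $C/n$ in total variation.

**Step 4: Bound the loss under $\mathbb P_0$.** Use (12) to view $f_B=\log\mathcal K_{\rm diag}(\widehat U^\top B\widehat U)\ge0$ as a function of the five components. Under $\mathbb P_0$, condition on all of them except $\gamma$. This fixes $M$ and hence $W$.

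For the $j$-th column $w_j$ of $W$, the quantity $\|FEw_j\|^2$ is a positive semidefinite quadratic form in $\gamma$. Its trace is $t_j=w_j^\top\operatorname{diag}(G_l/\gamma_l'^2)w_j$. Hadamard's inequality and $\det F=1$ give

$$\prod_jt_j\ge\det(W)^2\prod_l\frac{\det G_l}{\gamma_l'^{2k}},\qquad \det(FEW)^2=\det(W)^2\prod_l\frac{\gamma_l^{2k}}{\gamma_l'^{2k}}.$$

With $a=\frac1r\log r!\ge\log r-1$, (11) now yields

$$f_B\ge a-\frac1r\sum_l\big(\rho_l+\log^+\gamma_l^2\big)-\frac1n\sum_j\log^+\frac{t_j}{\|FEw_j\|^2}.$$

The subtracted terms are nonnegative, and their expectations are bounded by (7) and (11). Hence $\mathbb E_0\min(f_B,a)\ge a-C$. Transposing and exchanging $\gamma$ with $\gamma'$ gives the same bound for $f_A=\log\mathcal K_{\rm diag}(\widehat V^\top A\widehat V)$.

**Step 5: Select one curvature.** With probability at least $1-C/n$, the entries of $L,L',E,E^{-1}$ are at most $n^3$ in absolute value. Since $(L-I)^r=0$, we then have $\|L^{-1}\|\le n^{Cr}$, and likewise for $L'$. Thus $\kappa(H)\le n^{Cr}$ on this event.

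The truncated losses lie in $[0,\log n]$. Passing from $\mathbb P_0$ to $\mathbb P$ and restricting to this event therefore costs at most $C\log n/n$. We obtain

$$\mathbb E\big[(f_A+f_B)\mathbf 1\{\kappa(H)\le n^{Cr}\}\big]\ge2\log r-C.$$

Since $f_A+f_B=\log\mathcal K_{\rm diag}(H^{\widehat V\otimes\widehat U})\ge0$, some curvature in this class satisfies the claim. □

### B.3 Proof of Theorem 3

Put $r_i=mh_i/\sigma_i^2=m\|x_i\|^2\|y_i\|^2$ and $J=\{i:r_i<1\}$. Hadamard's inequality, (2) and (4) give

$$\sum_{i\in J}\log\frac1{r_i}\le\sum_{j\le|J|}\log\frac{s_j(X)^2}m\le\sum_{j\le m}\log\Big(1+\frac{s_j(X)^2}m\Big)\le m\log(1+\hat\nu).$$

Hence $\frac1m\sum_i|\log r_i|\le\log\mathrm{GM}(r_i)+2\log(1+\hat\nu)$. Proposition 1 and Jensen's inequality give $\mathbb E\log\mathrm{GM}(r_i)\le2\log(\Lambda+\log\nu)+C$. Take expectations and divide by two. □

### B.4 Proof of Theorem 4

Put $\epsilon=\delta/34$ and $k=\lfloor\epsilon^2m/\Lambda\rfloor$. The width assumption gives $k\ge4$ and $m/k\le C\Lambda/\delta^2$.

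**Step 1: Select blocks on which the spectrum is flat.** Call $J_l$ *interior* if $\epsilon m\le(l-3)k$ and $(l+1)k\le(1-\epsilon)m$. Call an interior block *good* if $\log(b_{(l-3)k}/b_{(l+1)k})\le1$. Let $J$ be the union of the good blocks.

For $\epsilon m\le j\le(1-\epsilon)m$, monotonicity gives $|\log b_j|\le\Lambda/\epsilon$. The logarithmic ratios of the interior blocks therefore sum to at most $8\Lambda/\epsilon$, which bounds the number of interior blocks that are not good. At most $2\epsilon m+6k$ indices lie outside interior blocks. Thus

$$|J|-k\ge m-2\epsilon m-7k-8k\Lambda/\epsilon\ge(1-\delta/2)m.$$

**Step 2: Bound the rescaled vectors.** Let $\hat\Phi$ and $\hat\Psi$ have columns $x_i/\sqrt{b_i}$ and $\sqrt{b_i}\,y_i$, $i\in J$. Summing Lemma 3 over the good blocks gives

$$\|\hat\Phi\|^2\le\frac{3\hat\nu m^2}k\sum_l\xi_l,\qquad \|\hat\Psi\|^2\le3\sum_l\xi'_l.$$

By Markov's inequality, with probability at least $1-\delta$,

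$$\hat\nu\le\frac{3\nu}\delta,\qquad \sum_l\xi_l\le\frac{Cm^2}{\delta k^3},\qquad \sum_l\xi'_l\le\frac{Cmn}{\delta k^3}.$$

On this event, since $n/m\le\nu$,

$$\|\hat\Phi\|^2\|\hat\Psi\|^2\,\frac{\|X\|_F^2}{k}\le\frac{C\nu^2}{\delta^4}\,\frac nm\Big(\frac mk\Big)^8\le L. \tag{13}$$

**Step 3: Prove the three claims.** We still have $\hat\Phi^\top X\hat\Psi=I$. By (3),

$$1\le s_{|J|-k}(\hat\Phi)\,s_{k+1}(X)\,\|\hat\Psi\|.$$

With (13), this gives $s_{|J|-k}(\hat\Phi)^2\ge\|\hat\Phi\|^2/L$, and the same holds for $\hat\Psi$. The nonzero block of $D^{1/2}H^QD^{1/2}$ is $\hat\Psi^\top\hat\Psi\otimes\hat\Phi^\top\hat\Phi$. At least $(|J|-k)^2\ge(1-\delta)m^2$ of its eigenvalues are therefore at least $\lambda/L^2$. This proves (1).

For $g=\operatorname{vec}(M)$, the preconditioned direction is $\sum_{i\in J}u_iv_i^\top/\sigma_i$. Its inner product with $M$ is $|J|$, and its curvature is $\|\hat\Phi\hat\Psi^\top\|_F^2\le|J|\,\|\hat\Phi\|^2\|\hat\Psi\|^2$. Since $\Delta_{\rm GN}=\frac12\|X\|_F^2$, (13) gives $\Delta_{Q,D}/\Delta_{\rm GN}\ge|J|/(kL)\ge1/L$. This proves (2).

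For (3), put $\tilde g=(H^Q)^{-1/2}Q^\top g$ and $S=(H^Q)^{1/2}D(H^Q)^{1/2}$. The optimal decrease on the span of $Q$ is $\frac12\|\tilde g\|^2$. The part remaining after $T$ steps is $\frac12\|(I-S/\lambda)^T\tilde g\|^2$. Given $M$, the second moment of $\tilde g$ is a multiple of the identity. The expected remaining fraction is therefore $m^{-2}\operatorname{tr}(I-S/\lambda)^{2T}$, which is at most $\delta+e^{-2T/L^2}$ by (1). □

**The ambient basis in Example 1.** For a nonzero diagonal $D\succeq0$, put $S=H^{1/2}DH^{1/2}$. The top eigenvalue of $H$ is one, and its eigenvector has entries $\pm d^{-1/2}$, so $\|S\|\ge\operatorname{tr}(D)/d$. The diagonal of $H$ is constant and $\operatorname{tr}H<3$, so $\operatorname{tr}S\le3\operatorname{tr}(D)/d$. For a stable step $\eta\le2/\|S\|$, the fraction recovered after $T$ steps is

$$1-\frac1d\operatorname{tr}(I-\eta S)^{2T}\le\frac{2T\eta\operatorname{tr}S}d\le\frac{12T}d.$$

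### B.5 Proof of Theorem 5

Put $H_0=(A\otimes B)^{-1/2}H(A\otimes B)^{-1/2}\succeq I$. With $e_1,\dots,e_m$ the standard basis, define the symmetric matrix $\Theta$ by

$$y^\top\Theta y=\frac1m\sum_{l=1}^m(y\otimes e_l)^\top H_0(y\otimes e_l).$$

Then $\Theta\succeq I$ and $\operatorname{tr}\Theta=\chi n$.

**Step 1: Reduce to Proposition 1.** Suppose that $c_i>0$ satisfy $\sum_ix_ix_i^\top/c_i\preceq I$. The diagonal entries of $H^Q$ are $h_{ij}=\sigma_j^2(y_j\otimes x_i)^\top H_0(y_j\otimes x_i)$, so

$$\frac1m\sum_i\frac{h_{ij}}{c_i}\le\sigma_j^2\,y_j^\top\Theta y_j.$$

Since $H\succeq A\otimes B$, (6) gives $\det(H^Q)^{1/m^2}\ge\mathrm{GM}(\sigma_j^2)/(m\hat\nu)$. Applying AM–GM in $i$ yields

$$\mathcal K_{\rm diag}(H^Q)\le m\hat\nu\cdot\mathrm{GM}\big(c_i/\|x_i\|^2\big)\cdot\mathrm{GM}\big(\|x_j\|^2y_j^\top\Theta y_j\big). \tag{14}$$

**Step 2: Construct the weights.** Let $\ell=1+\log\kappa(B)$. If $m<4\ell$, take $c_i=m\|x_i\|^2$.

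Otherwise, put $k=\lfloor m/\ell\rfloor$, and set $b_j=b_1$ for $j\le0$. Take

$$c_i=\Big(3+\frac{\hat\nu m^2}k\sum_{l\ge4}\xi_l\Big)b_{i-3k}.$$

These weights satisfy the condition of Step 1, by $\|\Phi_{J_l}\|^2\le b_1$ for $l\le3$ and by Lemma 3 for $l\ge4$. Telescoping and Hadamard's inequality give

$$\mathrm{GM}(b_{i-3k})\le\kappa(B)^{3k/m}\,\mathrm{GM}(b)\le C\,\mathrm{GM}(\|x_i\|^2).$$

The bracket in $c_i$ is at most $3(1+\hat\nu)\big(1+\frac{m^2}k\sum_l\xi_l\big)$, and $\mathbb E\frac{m^2}k\sum_l\xi_l\le C\ell^4$. In both cases, Jensen's inequality gives

$$\mathbb E\log\mathrm{GM}\big(c_i/\|x_i\|^2\big)\le\log(C\nu\ell^4).$$

**Step 3: Combine the bounds.** Apply Proposition 1 with $w=\chi n$. Since $\Lambda\le\ell$ and $n/m\le\nu$, the expected logarithm of the last factor in (14) is at most

$$\log\Big(\frac{C\chi n}{m^2}\big(\ell+\log(\chi\nu)\big)^2\Big).$$

Adding the expected logarithms of the three factors in (14) proves the theorem. □
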